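# Cheap Bootstrap for Stochastic Gradient Descent at Degenerate Solutions: Six Resamples Work and Seven Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheap online bootstrap of Lam and Wang builds a confidence interval for averaged stochastic gradient descent from $B$ perturbed runs and a Student quantile. On smooth problems, $B$ affects only the width. We ask what happens at a degenerate solution, such as one where a constraint is active with zero multiplier or the Hessian jumps. We show that $B$ then decides validity. Over a class of strongly convex problems with polyhedral constraints or penalties, the method is asymptotically valid if and only if its Student quantile exceeds $1+\sqrt2$. At the 95% level this means $B\le6$. For $B\ge7$ the coverage can tend to zero, and the offline version can fail for every $B$. We also give an extrapolated version that is valid for every $B$, has root-$n$ width without strict complementarity, and loses nothing asymptotically on regular problems. The proofs rest on a strong approximation of all runs by a scale-invariant reflected diffusion.

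## 1 Introduction

Many estimation and decision problems take the form
$$\min_{x\in\mathbb R^d}\ H(x)+r(x),\qquad H(x)=\mathbb E_{\zeta\sim P}[h(x,\zeta)].\tag{1}$$
Here $h$ is a known loss and $r$ is polyhedral convex: a maximum of finitely many affine functions plus the indicator of a nonempty polyhedron. Examples are $r=0$, sign or order constraints, and the $\ell_1$ penalty. Given i.i.d. data $\zeta_1,\zeta_2,\dots$, proximal stochastic gradient descent (SGD) computes
$$x_t=\operatorname{prox}_{\eta_tr}\big(x_{t-1}-\eta_t\nabla h(x_{t-1},\zeta_t)\big),\tag{2}$$
where $\operatorname{prox}_{\lambda r}(y)$ minimizes $\lambda r(x)+\frac12\|x-y\|^2$. Averaged SGD (ASGD) outputs $\bar x_n=\frac1n\sum_{t\le n}x_t$.

We want a $1-\gamma$ confidence interval for a coordinate of the solution $x^*$. For $r=0$ and losses with a Lipschitz Hessian, Lam and Wang (2026) show that a fixed number $B$ of bootstrap runs suffices. The runs can use resampled data (the cheap offline bootstrap, COfB) or randomly weighted steps (the cheap online bootstrap, COnB). In their theory the two versions have the same guarantee, and $B$ should be as large as the budget permits. We show that both conclusions change when $x^*$ is degenerate.

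### 1.1 Existing Methods and Challenges

Inference for ASGD usually starts from the linearization of Polyak and Juditsky (1992). This includes plug-in and batch mean methods (Chen et al., 2020), random scaling (Lee et al., 2022), and the online bootstrap (Fang et al., 2018) with its finite-sample theory (Sheshukova et al., 2026). The cheap bootstrap (Lam, 2022) and its recent relatives (He et al., 2026; Paul and Kuchibhotla, 2026) reduce the number of resamples. They still rely on the resampled error resembling the true one.

For constrained and nonsmooth problems, Duchi and Ruan (2021) and Davis et al. (2024) prove asymptotic normality, and Jiang et al. (2025) obtain online confidence intervals. These results use strict complementarity or a similar condition, under which the problem is smooth along an active manifold. The condition fails in ordinary situations, for instance in every well-specified nonnegative regression with a zero coefficient. At such points the classical bootstrap is inconsistent (Andrews, 2000). Remedies such as that of Fang and Santos (2019) are designed for offline estimators.

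Two earlier works describe the algorithm itself at degenerate points. Buche and Kushner (2002) show that rescaled projected iterates converge weakly to a reflected diffusion. Zhang et al. (2024) show that constant-step nonsmooth stochastic approximation has a bias proportional to the square root of the step size. They remove its leading term by Richardson–Romberg extrapolation, which Dieuleveut et al. (2020) had used for smooth SGD. We borrow the diffusion, the square-root law and the extrapolation from these works. Coverage requires two further things: a remainder of order $o(n^{-1/2})$, and the joint law of the original and bootstrap runs.

### 1.2 Our Contributions

Our main result is an exact threshold for the validity of COnB. At a degenerate solution, the bias of ASGD can dominate its standard deviation. A bootstrap run has twice the noise variance, so its bias is $\sqrt2$ times as large. The ratio of the true error to the bootstrap standard error then converges to
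$$\frac1{\sqrt2-1}=1+\sqrt2\approx2.414,$$
whatever the dimension, constraints, noise law or step-size exponent. Since $t_{6,0.975}\approx2.447$ and $t_{7,0.975}\approx2.365$, six resamples cover the solution and seven miss it.

When the leading bias vanishes, the dynamics may still be nonlinear. We show that the interval is then exact or conservative. The same argument yields an *extrapolated COnB* (ECOnB), which is valid for every $B$ and has width of order $n^{-1/2}$. It needs one pass, $O(Bd)$ memory, and no knowledge of the active set. It extends online root-$n$ inference for polyhedral problems beyond the nondegeneracy conditions of the works above.

**Table 1.** Limiting coverage of nominal 95% intervals with exponential multipliers and steps $\eta t^{-\alpha}$, for a free coordinate $i$. Free coordinates and the bias coefficient $m_i$ are defined in Section 3.

| Method | Regular problem | Degenerate, $m_i=0$ | Degenerate, $m_i\ne0$ | Width if $m_i\ne0$ |
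|---|---|---|---|---|
| COnB, $B\le6$ | 95% | ≥ 95% | 100% | $n^{-\alpha/2}$ |
| COnB, $B\ge7$ | 95% | ≥ 95% | 0 | $n^{-\alpha/2}$ |
| COfB, any $B$ | 95% (Lam and Wang, $r=0$) | not studied | 0 | $o(n^{-\alpha/2})$ |
| ECOnB, any $B$ | 95% | ≥ 95% | ≥ 95% | $n^{-1/2}$ |

## 2 Methodology

Let $W_{t,b}$, for $t\ge1$ and $1\le b\le B$, be i.i.d. positive multipliers with mean $1$ and variance $v>0$, independent of the data. Put $W_{t,0}=1$. For a step factor $c\in\{1,4\}$ and a fixed starting point $x_0^{b,c}=x_0$, define
$$x_t^{b,c}=\operatorname{prox}_{c\eta_tW_{t,b}\,r}\big(x_{t-1}^{b,c}-c\eta_tW_{t,b}\nabla h(x_{t-1}^{b,c},\zeta_t)\big).\tag{3}$$
Write $\bar x_n^{b,c}$ for the average of this run. The original ASGD output is $\bar x_n^{0,1}$.

**Algorithm 1 (COnB and ECOnB).**

1. As each $\zeta_t$ arrives, update (3) and the running averages for $b=0,\dots,B$. COnB uses $c=1$, and ECOnB uses both $c=1$ and $c=4$.
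2. Set $X^b=\bar x_n^{b,1}$ for COnB, and $X^b=2\bar x_n^{b,1}-\bar x_n^{b,4}$ for ECOnB.
3. With $t_{B,1-\gamma/2}$ the Student quantile with $B$ degrees of freedom, output
$$\mathcal I_{i,n}=\big[X_i^0-t_{B,1-\gamma/2}\,s_i,\ X_i^0+t_{B,1-\gamma/2}\,s_i\big],\qquad s_i^2=\frac1{vB}\sum_{b=1}^B(X_i^b-X_i^0)^2.\tag{4}$$

For $r=0$ and exponential multipliers, which have $v=1$, this COnB is exactly Algorithm 2 of Lam and Wang. COfB uses (4) with $v=1$ and $X^0=\bar x_n$. Its $X^b$ is the average of a run of (2), started at $x_0$, on $n$ draws with replacement from the data.

## 3 Main Theoretical Guarantees

The data take values in a Polish space. The problem and $B$ are fixed as $n\to\infty$.

**Assumption 1.** $H$ is $l$-strongly convex with $\nabla H=\mathbb E\nabla h$, and $\|\nabla h(x,\zeta)-\nabla h(y,\zeta)\|\le L(\zeta)\|x-y\|$ for all $x,y$. The variables $L(\zeta)$, $\|\nabla h(x^*,\zeta)\|$ and $W_{1,1}$ have moments of all orders. The matrix $S=\operatorname{Cov}(\nabla h(x^*,\zeta))$ is positive definite.

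**Assumption 2.** There is a map $A$ with $A(\lambda u)=\lambda A(u)$ for all $\lambda\ge0$ such that
$$\nabla H(x^*+u)=\nabla H(x^*)+A(u)+O(\|u\|^2)\quad\text{as }u\to0.$$

**Assumption 3.** $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $\alpha\in(\frac12,1)$.

Assumption 2 holds with $A=\nabla^2H(x^*)$ when the Hessian is Lipschitz, but $A$ need not be linear. As a limit of difference quotients of $\nabla H$, the map $A$ is Lipschitz with constant $L=\mathbb EL(\zeta)$ and satisfies $\langle A(u)-A(u'),u-u'\rangle\ge l\|u-u'\|^2$.

The *critical cone* is
$$K=\{u:\langle\nabla H(x^*),u\rangle+r'(x^*;u)=0\},$$
where $r'$ is the directional derivative. We call the problem *regular* if $K$ is a subspace and $A$ is linear, and *degenerate* otherwise. Coordinate $i$ is *free* if $u_i\ne0$ for some $u\in K$, and *pinned* otherwise. When $r=0$, every coordinate is free. Under nonnegativity constraints, a coordinate is pinned exactly when its Lagrange multiplier is positive.

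Consider the reflected equation
$$dU=-cA(U)\,d\tau-c\,d\omega-dk,\qquad U(\tau)\in K,\quad dk(\tau)\in N_K(U(\tau)),\tag{5}$$
where $N_K$ is the normal cone. If $K$ has empty interior, (5) is read in $\operatorname{span}K$, after applying the orthogonal projection $\Pi$ onto that space to the drift and noise. For a two-sided Brownian motion $\omega$, it has a stationary solution $U_c[\omega]$ (Lemma 7). Let $\beta$ be such a motion with covariance $S$ per unit time, and define the *bias coefficient*
$$m=\mathbb E\,U_1[\beta](0).$$
Finally, put
$$\kappa(v)=\frac{\sqrt v}{\sqrt{1+v}-1},\qquad\text{so that }\kappa(1)=1+\sqrt2.$$

**Theorem 1 (COnB).** *Let Assumptions 1–3 hold and let $i$ be free.*

*(a) If $m_i\ne0$, then $|X_i^0-x_i^*|/s_i\to\kappa(v)$ in probability, and*
$$\lim_{n\to\infty}\mathbb P(x_i^*\in\mathcal I_{i,n})=\begin{cases}1,&t_{B,1-\gamma/2}>\kappa(v),\\ 1/2,&t_{B,1-\gamma/2}=\kappa(v),\\ 0,&t_{B,1-\gamma/2}<\kappa(v).\end{cases}$$

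*(b) If $m_i=0$, the limiting coverage exists and is at least $1-\gamma$. For regular problems, $m=0$ and the limit equals $1-\gamma$.*

*(c) Let $\gamma<\frac12$. The limiting coverage is at least $1-\gamma$ for all problems satisfying the assumptions and all their free coordinates if and only if $t_{B,1-\gamma/2}>\kappa(v)$.*

With exponential multipliers, (c) allows $B\le2$ at the 90% level, $B\le6$ at the 95% level, and every $B$ at the 99% level. Replacing the Student quantile by $1.96$ gives limiting coverage zero in case (a). Multipliers with the $\chi_1^2$ law have $v=2$ and $\kappa(2)\approx1.932$, so they make the 95% interval valid for every $B$.

The offline runs have, to leading order, the same bias as the original run. Their differences from it therefore do not reveal the bias.

**Theorem 2 (COfB).** *Let Assumptions 1–3 hold. Suppose that $H_n=\frac1n\sum_{t\le n}h(\cdot,\zeta_t)$ is $(l/2)$-strongly convex with probability tending to one. If $m_i\ne0$, the coverage of COfB tends to zero for every $B$ and $\gamma$.*

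When $m_i\ne0$, COnB can cover only because its width has the order $n^{-\alpha/2}$ of the bias. Extrapolation restores the usual order.

**Theorem 3 (ECOnB).** *Let Assumptions 1–3 hold and let $i$ be free. For every $B\ge1$ and $\gamma\in(0,1)$, ECOnB satisfies*
$$\lim_{n\to\infty}\mathbb P(x_i^*\in\mathcal I_{i,n})\ge1-\gamma.$$
*Moreover, $\sqrt n(X_i^0-x_i^*)\Rightarrow\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $ns_i^2$ converges in distribution to a variable with mean in $[\sigma^2,(1+2/v)\sigma^2]$. For regular problems, the limiting coverage is $1-\gamma$, the width multiplied by $\sqrt n$ has the same limit law as for COnB, and*
$$\sigma^2=\big[(\Pi A\Pi)^\dagger S\,(\Pi A\Pi)^\dagger\big]_{ii}.\tag{6}$$

The user does not need to know which coordinates are pinned. Let
$$\theta=\min\{\alpha,\,1-\alpha/2\}>\tfrac12.$$
By Theorem 4 below, the error in a pinned coordinate is almost surely $O(n^{-\rho})$ for every $\rho<\theta$. Adding $n^{-\rho'}$ to the radius in (4), with $\frac12<\rho'<\theta$, therefore covers pinned coordinates with probability tending to one. It changes none of the limits above.

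Like the guarantees of Lam and Wang, ours are pointwise in the problem. We do not claim uniformity over solutions that approach a boundary as $n$ grows. We also require more moments than they do. The limits in Theorem 1(a) may be approached slowly when the quantile is close to $\kappa(v)$, because the bias exceeds the noise only by a factor of order $n^{(1-\alpha)/2}$.

## 4 Ideas behind the Main Guarantees

The argument has three steps. First, we approximate every output by one positively homogeneous functional of Brownian motion. Second, we use homogeneity to compare the means and variances of the outputs. Third, we convert these comparisons into coverage.

### 4.1 Scale Invariance via a Strong Approximation

Let $\tau_t=\eta_1+\dots+\eta_t$.

**Theorem 4.** *Let Assumptions 1–3 hold and fix $\rho\in(\frac12,\theta)$. On an extension of the probability space there are independent copies $\beta_0,\dots,\beta_B$ of $\beta$ with the following property. Put $\omega_0=\beta_0$ and $\omega_b=\beta_0+\sqrt v\,\beta_b$ for $b\ge1$. Then, for all $b$ and $c$,*
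$$x_t^{b,c}-x^*=\sqrt{\eta_t}\;U_c[\omega_b](\tau_t)+O(t^{-\rho})\quad\text{almost surely}.$$

The proof is in Appendices A.3–A.5. Because $K$ is a cone and $A$ is homogeneous, the diffusion has two scaling properties (Lemma 7):
$$U_c[\lambda\omega]=\lambda U_c[\omega]\quad(\lambda>0),\qquad\mathbb E\,U_c[\beta](\tau)=\sqrt c\,m.\tag{7}$$

Fix a coordinate $i$. Let $\varphi[\omega]$ be the $i$-th coordinate of $U_1[\omega]$ for COnB, and of $2U_1[\omega]-U_4[\omega]$ for ECOnB. Averaging in Theorem 4 gives
$$X_i^b-x_i^*=F_n[\omega_b]+o(n^{-1/2})\quad\text{a.s.},\qquad F_n[\omega]=\frac1n\sum_{t=1}^n\sqrt{\eta_t}\,\varphi[\omega](\tau_t).\tag{8}$$
By (7), $F_n$ is positively homogeneous. Its mean $\mu_n=\mathbb EF_n[\beta]$ is
$$\mu_n=\frac{m_i}n\sum_{t\le n}\sqrt{\eta_t}\quad\text{for COnB},\qquad\mu_n=0\quad\text{for ECOnB}.\tag{9}$$

### 4.2 From Scale Invariance to a Joint Limit

On smooth problems, the cheap bootstrap works because the true and resampled errors are asymptotically independent and identically distributed. The following result replaces that property.

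**Theorem 5.** *Let Assumptions 1–3 hold and put $a=\sqrt{1+v}-1$. For either online method,*
$$\sqrt n\begin{pmatrix}X_i^0-x_i^*-\mu_n\\ X_i^1-X_i^0-a\mu_n\\ \vdots\\ X_i^B-X_i^0-a\mu_n\end{pmatrix}\Rightarrow\begin{pmatrix}Z_0\\ \Delta+N_1\\ \vdots\\ \Delta+N_B\end{pmatrix}.$$
*Here $(Z_0,\Delta)$ is centered Gaussian, and $N_1,\dots,N_B$ are i.i.d. centered Gaussian variables independent of $(Z_0,\Delta)$. With $\sigma^2=\operatorname{Var}Z_0$,*
$$v\sigma^2\le\operatorname{Var}N_1\le\operatorname{Var}(\Delta+N_1)\le(2+v)\sigma^2.\tag{10}$$
*If $i$ is free, then $\sigma>0$. If the problem is regular, then $m=0$, $\Delta=0$, $\operatorname{Var}N_1=v\sigma^2$, and (6) holds.*

**Proof.** By Lemma 10, the vector $\sqrt n(F_n[\omega_b]-\mathbb EF_n[\omega_b])_{b=0}^B$ has a centered Gaussian limit, and its covariance matrix converges to that of the limit. Lemma 11 gives $\sigma>0$ for free $i$. In view of (8), it remains to study means and covariances.

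Put $V_n=\operatorname{Var}F_n[\beta_0]$ and $\varrho=(1+v)^{-1/2}$. For $b\ge1$, homogeneity gives
$$F_n[\omega_b]=\sqrt{1+v}\;F_n\big[\varrho\beta_0+\sqrt{1-\varrho^2}\,\beta_b\big].$$
The argument on the right has the law of $\beta$. Hence $F_n[\omega_b]$ has mean $\sqrt{1+v}\,\mu_n$ and variance $(1+v)V_n$.

Let $C_n=\mathbb E[F_n[\omega_1]\mid\beta_0]$. We use Mehler's formula (Nualart, 2006, Section 1.4): the operator $F\mapsto\mathbb E[F[\varrho\beta_0+\sqrt{1-\varrho^2}\beta_1]\mid\beta_0]$ multiplies the $k$-th Wiener chaos by $\varrho^k$. If $V_{n,k}$ is the variance of the $k$-th chaos component of $F_n[\beta_0]$, then
$$\operatorname{Var}C_n=(1+v)\sum_{k\ge1}\varrho^{2k}V_{n,k}\le V_n,\qquad\operatorname{Cov}(C_n,F_n[\beta_0])=\sqrt{1+v}\sum_{k\ge1}\varrho^kV_{n,k}\ge0.$$

Given $\beta_0$, the residuals $F_n[\omega_b]-C_n$, $b\ge1$, are i.i.d. and centered. They are therefore uncorrelated with each other and with $(F_n[\beta_0],C_n)$. Each has variance $(1+v)V_n-\operatorname{Var}C_n\ge vV_n$. Also, $\operatorname{Var}(F_n[\omega_b]-F_n[\beta_0])\le(2+v)V_n$.

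After scaling by $\sqrt n$, the vector consisting of $F_n[\beta_0]$, $C_n-F_n[\beta_0]$ and the residuals has a bounded covariance matrix. Take a subsequential limit of this matrix, and let $(Z_0,\Delta,N_1,\dots,N_B)$ be centered Gaussian with that covariance. This represents the Gaussian limit in the stated form and proves (10).

In the regular case, (5) is a linear equation without reflection, so $U_c$ and $F_n$ are linear in $\omega$. Thus $m=0$, $C_n=F_n[\beta_0]$, and the residuals equal $\sqrt vF_n[\beta_b]$. Integrating (5) gives, for both values of $c$,
$$\int_0^TU_c[\beta]\,d\tau=-(\Pi A\Pi)^\dagger\big(\beta(T)-\beta(0)\big)+O_{L^2}(1).$$
By Lemma 10, $\sigma^2=\lim_TT^{-1}\operatorname{Var}\int_0^T\varphi[\beta]\,d\tau$, which yields (6). ∎

### 4.3 From the Joint Limit to Coverage

**Proof of Theorem 1(b) and Theorem 3.** In both cases $\mu_n=0$. Write $t_B=t_{B,1-\gamma/2}$. By Theorem 5, the coverage converges to
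$$\mathbb P\Big(Z_0^2\le\frac{t_B^2}{vB}\sum_{b=1}^B(\Delta+N_b)^2\Big).$$
The boundary of this event is null because $\operatorname{Var}N_1>0$.

Conditionally on $(Z_0,\Delta)$, the sum is $\operatorname{Var}N_1$ times a noncentral $\chi_B^2$ variable. By (10), it is stochastically at least $v\sigma^2\chi_B^2$. The limiting coverage is therefore at least
$$\mathbb P\big(Z_0^2\le t_B^2\sigma^2\chi_B^2/B\big)=1-\gamma,$$
where $\chi_B^2$ is independent of $Z_0$. Equality holds in the regular case. The other claims of Theorem 3 follow directly from Theorem 5. ∎

**Proof of Theorem 1(a) and (c).** By (9), $|\mu_n|$ has exact order $n^{-\alpha/2}$, so $\sqrt n|\mu_n|\to\infty$. Denote the vector on the left in Theorem 5 by $(Y_0,\dots,Y_B)$, and let $\bar Y=B^{-1}\sum_{b\ge1}Y_b$. Expanding the square root in (4) gives
$$\sqrt v\,s_i=a|\mu_n|+\frac{\operatorname{sgn}(m_i)\bar Y}{\sqrt n}+o_P(n^{-1/2}).$$
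Similarly,
$$|X_i^0-x_i^*|=|\mu_n|+\frac{\operatorname{sgn}(m_i)Y_0}{\sqrt n}+o_P(n^{-1/2}).$$
Thus $|X_i^0-x_i^*|/s_i\to\sqrt v/a=\kappa(v)$, which settles both strict cases.

If $t_B=\kappa(v)$, then
$$\sqrt n\big(t_Bs_i-|X_i^0-x_i^*|\big)=\operatorname{sgn}(m_i)(\bar Y/a-Y_0)+o_P(1).$$
The limit is centered Gaussian, and it is nondegenerate because of the $N_b$. The coverage therefore tends to $\frac12$.

Sufficiency in (c) follows from (a) and (b). Necessity follows from (a) and either example in Section 5. ∎

Theorem 2 is proved in Appendix A.7.

## 5 Application in Nonnegative Least Squares

Let $\zeta=(w,y)$ with $y=w^\top x^*+\epsilon$ and $x^*\ge0$. Assume that $\epsilon$ is independent of $w$, centered, and of positive variance. Assume also that $w$ and $\epsilon$ have all moments and that $G=\mathbb Eww^\top$ is positive definite. Take $h=\frac12(w^\top x-y)^2$, and let $r$ be the indicator of the nonnegative orthant.

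**Corollary 6.** *Use exponential multipliers, $\gamma=0.05$, and step sizes satisfying Assumption 3. COnB with $B\le6$ and ECOnB with any $B$ are asymptotically valid for every coefficient. For every zero coefficient, the coverage tends to zero for COnB with $B\ge7$ and for COfB with any $B$.*

**Proof.** Assumptions 1 and 2 hold with $A=G$ and $S=\operatorname{Var}(\epsilon)G$. The Hessian of $H_n$ converges to $G$. Since $\nabla H(x^*)=0$, we have $K=\{u:u_j\ge0\text{ whenever }x_j^*=0\}$, so every coordinate is free.

If $x_i^*=0$, the $i$-th coordinate of $U_1[\beta]$ is nonnegative. It is not identically zero, because $\sigma>0$. Hence $m_i>0$. Now apply Theorem 1(a), (b) and Theorems 2 and 3. ∎

The threshold also appears without constraints, for the unmodified algorithm of Lam and Wang. Let $d=1$, $r=0$, $\zeta\sim\mathcal N(0,1)$ and
$$h(x,\zeta)=\tfrac12(x-\zeta)^2+\tfrac32\max(x,0)^2.$$
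The second derivative jumps from $1$ to $4$ at $x^*=0$. The stationary density of $U_1[\beta]$ is proportional to $e^{-u^2}$ for $u<0$ and to $e^{-4u^2}$ for $u>0$. Its mean is $m=-1/(2\sqrt\pi)\ne0$.

## Appendix A. Useful Lemmas and Missing Proofs

### A.1 Normalization and Notation

Let $g=\nabla H(x^*)$. Replace $h$ by $h-\langle g,\cdot\rangle$ and $r$ by $r+\langle g,\cdot\rangle$. Since $\operatorname{prox}_{\lambda(r+\langle g,\cdot\rangle)}(y)=\operatorname{prox}_{\lambda r}(y-\lambda g)$, no iterate changes, and neither do $A$, $S$ or $K$. After translating and adding a constant, we may assume
$$x^*=0,\qquad\nabla H(0)=0,\qquad r\ge r(0)=0.$$

Near $0$, the function $r$ coincides with $q=r'(0;\cdot)\ge0$. For some finite family of vectors $(a_j)_{j\in J}$ with $J=J_1\cup J_2$,
$$q(u)=\max_{j\in J_1}\langle a_j,u\rangle\ \text{ if }\langle a_j,u\rangle\le0\text{ for all }j\in J_2,\qquad q(u)=\infty\ \text{ otherwise}.$$
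Hence $K=\{u:\langle a_j,u\rangle\le0\ \forall j\in J\}$, and $N_K(u)$ is the cone generated by those $a_j$ with $\langle a_j,u\rangle=0$. The bound $\operatorname{dist}(u,K)\le C\max_j\langle a_j,u\rangle^+$ of Hoffman (1952) gives a constant $\kappa_0>0$ such that
$$q(u)\ge\kappa_0\operatorname{dist}(u,K).\tag{11}$$

We write $\|\cdot\|_p$ for the $L^p$ norm, and $C$ for constants that may depend on $p$. We write $Y_t\prec d_t$ if $Y_t=O(t^\delta d_t)$ almost surely for every $\delta>0$. By the Borel–Cantelli lemma, this holds whenever $\|Y_t\|_p=O(d_t)$ for all $p$.

We use the following form of the lemma of Chung (1954). If $u_t\ge0$, $\lambda>0$, and
$$u_t\le(1-\lambda\eta_t)u_{t-1}+C\eta_tt^{-\rho}\ \text{ for large }t,\quad\text{then }u_t=O(t^{-\rho}).\tag{12}$$
This follows by induction, since $(t-1)^{-\rho}=t^{-\rho}(1+o(\eta_t))$.

The *discounted average* of a sequence $f$ is defined by $\mathcal D_0f=0$ and $\mathcal D_tf=(1-\eta_t)\mathcal D_{t-1}f+\eta_tf_t$. By (12), $f_t=O(t^{-\rho})$ implies $\mathcal D_tf=O(t^{-\rho})$.

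### A.2 The Reflected Diffusion

For every continuous path $\omega$ and initial point in $K$, equation (5) has a unique solution with $k$ continuous and of locally bounded variation. The solution $U$ depends continuously on $\omega$ for uniform convergence on compact intervals. These are standard facts on the Skorokhod problem (Tanaka, 1979; Cépa, 1998), applied in $\operatorname{span}K$.

Since $A$ is strongly monotone and $N_K$ is monotone, two solutions driven by the same path satisfy
$$\|U(\tau)-U'(\tau)\|\le e^{-l(\tau-\tau')}\|U(\tau')-U'(\tau')\|,\qquad\tau\ge\tau'.\tag{13}$$
Let $U_c^R[\omega](\tau)$ be the value at time $\tau$ of the solution started from $0$ at time $\tau-R$.

**Lemma 7.** *Let $\omega$ be a two-sided Brownian motion. Then (5) has a stationary solution $U=U_c[\omega]$, determined by the past increments of $\omega$. It satisfies (7) and, for all $p$ and all $u\le\eta$,*
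$$\|U(\tau)\|_p\le C,\qquad\|U(\tau)-U_c^R[\omega](\tau)\|_p\le Ce^{-lR},\qquad\Big\|\sup_{s\le u}\|U(\tau+s)-U(\tau)\|\Big\|_p\le C\sqrt u.$$

**Proof.** We have $\langle U,dk\rangle=0$ and $\langle U,A(U)\rangle\ge l\|U\|^2$. For a solution started at $0$, Itô's formula gives
$$\tfrac d{d\tau}\mathbb E\|U\|^{2p}\le-2pl\,\mathbb E\|U\|^{2p}+C\,\mathbb E\|U\|^{2p-2}.$$
Its moments are therefore bounded uniformly in time. By (13), $\|U_c^{R'}(\tau)-U_c^R(\tau)\|_p\le Ce^{-lR}$ for $R'\ge R$. The solutions started from $0$ at times $-1,-2,\dots$ thus converge almost surely, locally uniformly, to a stationary solution satisfying the first two bounds.

Let $Y(s)=U(\tau+s)-U(\tau)$ and $Y^*=\sup_{s\le u}\|Y(s)\|$. Since $\langle Y,dk\rangle\ge0$, Itô's formula gives
$$(Y^*)^2\le2cY^*\int_\tau^{\tau+u}\|A(U)\|+2c\sup_{s\le u}\Big|\int_0^s\langle Y(s'),d\omega(\tau+s')\rangle\Big|+Cu.$$
The Burkholder–Davis–Gundy inequality, after localization, yields $\|Y^*\|_{2p}^2\le C\sqrt u\,\|Y^*\|_{2p}+Cu$. This is the third bound.

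If $(U,k)$ solves (5) for $\omega$, then $(\lambda U,\lambda k)$ solves it for $\lambda\omega$. Also, $U_c[\beta](\tau)=U_1[c\beta(\cdot/c)](c\tau)$, and $c\beta(\cdot/c)$ has the law of $\sqrt c\,\beta$. These two facts give (7). ∎

### A.3 The Iterates Stay Close to the Critical Cone

Fix $b$ and $c$, and abbreviate $x_t=x_t^{b,c}$, $w_t=cW_{t,b}$ and $g_t=w_t\nabla h(x_{t-1},\zeta_t)$. In this subsection and in A.5, martingales refer to the filtration generated by the data and multipliers.

**Lemma 8.** *For every $p$, $\|x_t\|_p=O(\sqrt{\eta_t})$. Moreover, $\operatorname{dist}(x_t,K)\prec\eta_t$.*

**Proof.** The proximal map is nonexpansive and fixes $0$, so $\|x_t\|\le\|x_{t-1}-\eta_tg_t\|$. The conditional mean of $g_t$ is $c\nabla H(x_{t-1})$, and its conditional $k$-th moment is at most $C(1+\|x_{t-1}\|)^k$. For integer $p\ge1$, a second-order expansion gives
$$\mathbb E\|x_t\|^{2p}\le(1-2pl\eta_t+C\eta_t^2)\mathbb E\|x_{t-1}\|^{2p}+C\eta_t^2\,\mathbb E\|x_{t-1}\|^{2p-2}+C\eta_t^{2p}.$$
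Induction on $p$ and (12) prove the first claim. In particular, $x_t\to0$ almost surely and $g_t\prec1$. Since $r=q$ near $0$, almost surely for all large $t$,
$$x_t=x_{t-1}-\eta_tg_t-\eta_tw_tu_t,\qquad u_t\in\partial q(x_t).\tag{14}$$

Let $D_t=\operatorname{dist}(x_t,K)$, and let $P_K$ be the projection onto $K$. Put $\nu_t=(x_t-P_Kx_t)/D_t$, with $\nu_t=0$ if $D_t=0$. Suppose $D_t>0$. By convexity and (11), $\langle u_t,\nu_t\rangle\ge q(x_t)/D_t\ge\kappa_0$. Since $\nu_t$ is the gradient at $x_t$ of the convex function $\operatorname{dist}(\cdot,K)$,
$$D_t+\kappa_0\eta_tw_t\le\operatorname{dist}(x_{t-1}-\eta_tg_t,K)\le\|D_{t-1}\nu_{t-1}-\eta_tg_t\|.\tag{15}$$

Fix $\delta\in(0,1)$. Call step $t$ *far* if $D_{t-1}>t^\delta\eta_t$ and $D_t>0$. If $t$ is large and the step is not far, then $D_t\le2t^\delta\eta_t$, either trivially or by (15). At a far step, (15) and the inequality $\sqrt y\le D+(y-D^2)/(2D)$ give
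$$D_t\le D_{t-1}-\eta_t\big(\kappa_0w_t+\langle\nu_{t-1},g_t\rangle\big)+\tfrac12\eta_tt^{-\delta}\|g_t\|^2.$$
The expression in parentheses equals $c\kappa_0+c\langle\nu_{t-1},\nabla H(x_{t-1})\rangle+M_t$, where $M_t$ is a martingale difference with bounded moments of all orders. So, at far steps with $t$ large,
$$D_t\le D_{t-1}-\eta_t(\kappa_0/2+M_t).$$

Burkholder's inequality, a union bound and the Borel–Cantelli lemma show that almost surely, for large $t$ and all $s\in[t/2,t]$,
$$\Big|\sum_{j=s+1}^t\eta_jM_j\Big|\le t^{\delta/2}\eta_t\sqrt{t-s}\le\eta_t\Big(\frac{\kappa_0(t-s)}4+\frac{t^\delta}{\kappa_0}\Big).$$
If all steps in $(s,t]$ are far, it follows that
$$D_t\le D_s-\frac{\kappa_0}4\eta_t(t-s)+\frac{t^\delta\eta_t}{\kappa_0}.$$
For $s=\lceil t/2\rceil$ the right side is eventually negative, because $t\eta_t\to\infty$. Hence some step in $(\lceil t/2\rceil,t]$ is not far. Taking $s$ to be the last such step gives $D_t=O(t^\delta\eta_t)$. ∎

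### A.4 A Pathwise Stability Lemma

The next lemma is a discrete, infinite-horizon version of the Lipschitz property of polyhedral Skorokhod maps. Its Lyapunov function follows the geometric idea behind that property (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001).

Let $\varepsilon_t=t^{-\rho}$ with $\rho>0$. We say that $(y_t)$ is an *approximate solution with input* $(f_t)$ if, for all large $t$,
$$y_t=y_{t-1}-c\eta_tA(y_{t-1})-\eta_tf_t-\sum_{j\in J}\lambda_{t,j}a_j,\qquad\lambda_{t,j}\ge0,$$
where $\langle a_j,y_t\rangle\le\varepsilon_t$ for all $j$, and $\langle a_j,y_t\rangle\ge-\varepsilon_t$ whenever $\lambda_{t,j}>0$.

**Lemma 9.** *Let $y,y'$ be approximate solutions with inputs $f,f'$. If $\|\mathcal D_t(f-f')\|\le\varepsilon_t$ for large $t$, then $y_t-y_t'=O(\varepsilon_t)$.*

**Proof.** Put $e_t=\mathcal D_t(f-f')$ and $z_t=y_t-y_t'+e_t$. For large $t$,
$$z_t+\sum_j(\lambda_{t,j}-\lambda'_{t,j})a_j=z_{t-1}-\eta_td_t=:\tilde z_t,\qquad d_t=cA(y_{t-1})-cA(y'_{t-1})+e_{t-1}.$$
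With $C_0=2+\max_j\|a_j\|$, the definition of an approximate solution gives
$$\lambda_{t,j}>0\ \Rightarrow\ \langle a_j,z_t\rangle\ge-C_0\varepsilon_t,\qquad\lambda'_{t,j}>0\ \Rightarrow\ \langle a_j,z_t\rangle\le C_0\varepsilon_t.\tag{16}$$

*Step 1: a Lyapunov function.* Let $\mathcal Q$ be the finite family of subspaces $\bigcap_{j\in I}a_j^\perp$ with $I\subset J$, including $\mathbb R^d$. Let $P_Q$ be the orthogonal projection onto $Q$. Choose $0=\Lambda_0<\Lambda_1<\dots<\Lambda_d$ successively so that
$$\|P_Qa_j\|\sqrt{\Lambda_{k+1}-\Lambda_k}>\|a_j\|\sqrt{\Lambda_k}+C_0\quad\text{whenever }Q\in\mathcal Q\text{ and }P_Qa_j\ne0.$$
Define
$$V_\varepsilon(z)=\max_{Q\in\mathcal Q}\big\{\|P_Qz\|^2+\Lambda_{\operatorname{codim}Q}\,\varepsilon^2\big\}.$$
Then $\|z\|^2\le V_\varepsilon(z)\le\|z\|^2+\Lambda_d\varepsilon^2$.

Suppose that $Q$ attains the maximum at $z$ and has codimension $k$. Comparing with $\mathbb R^d$ gives
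$$\|z-P_Qz\|\le\sqrt{\Lambda_k}\,\varepsilon.\tag{17}$$
If $P_Qa_j\ne0$, comparing with $Q\cap a_j^\perp$ gives $|\langle a_j,P_Qz\rangle|\ge\|P_Qa_j\|\sqrt{\Lambda_{k+1}-\Lambda_k}\,\varepsilon$. By (17) and the choice of $\Lambda_{k+1}$, we obtain for every $j$:
$$\text{if }\langle a_j,P_Qz\rangle\ne0,\text{ then }\langle a_j,z\rangle\text{ has the same sign and }|\langle a_j,z\rangle|>C_0\varepsilon.\tag{18}$$

*Step 2: reflection does not increase $V$.* Let $Q$ attain the maximum in $V_{\varepsilon_t}(z_t)$. By (16) and (18), $(\lambda_{t,j}-\lambda'_{t,j})\langle a_j,P_Qz_t\rangle\ge0$ for all $j$. Hence $\|P_Qz_t\|\le\|P_Q\tilde z_t\|$, and so $V_{\varepsilon_t}(z_t)\le V_{\varepsilon_t}(\tilde z_t)$.

*Step 3: the drift contracts.* Let $Q'$ attain the maximum in $V_{\varepsilon_t}(\tilde z_t)$. Then
$$V_{\varepsilon_t}(z_{t-1})\ge V_{\varepsilon_t}(\tilde z_t)+2\eta_t\langle P_{Q'}\tilde z_t,d_t\rangle.$$
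We have $d_t=cA(y'_{t-1}+z_{t-1})-cA(y'_{t-1})+O(\varepsilon_t)$. Together with (17), this gives for large $t$
$$\langle P_{Q'}\tilde z_t,d_t\rangle\ge\langle z_{t-1},d_t\rangle-\eta_t\|d_t\|^2-\sqrt{\Lambda_d}\,\varepsilon_t\|d_t\|\ge\tfrac l2\|z_{t-1}\|^2-C\varepsilon_t^2.$$
Since $V_{\varepsilon_t}\le V_{\varepsilon_{t-1}}$, we conclude that
$$V_{\varepsilon_t}(z_t)\le(1-l\eta_t)V_{\varepsilon_{t-1}}(z_{t-1})+C\eta_t\varepsilon_t^2.$$
By (12), $z_t=O(\varepsilon_t)$, and hence $y_t-y_t'=O(\varepsilon_t)$. ∎

### A.5 Proof of Theorem 4

*The coupling.* Let $\xi_t=\nabla h(0,\zeta_t)$. Put $\Xi_{t,0}=\xi_t$ and $\Xi_{t,b}=(W_{t,b}-1)\xi_t/\sqrt v$ for $b\ge1$. The stacked vectors $\Xi_t$ are i.i.d. and centered, have all moments, and have covariance $I_{B+1}\otimes S$.

Choose $p_0>3$ with $\alpha-1/p_0>\rho$. We use the strong invariance principle of Einmahl (1989): i.i.d. centered vectors with a finite $p_0$-th moment can be coupled with i.i.d. centered Gaussian vectors $G_t$ of the same covariance so that
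$$\sum_{s\le t}(\Xi_s-G_s)=O(t^{1/p_0})\quad\text{a.s.}$$
Extend the space further so that $\sqrt{\eta_t}\,G_{t,b}=\beta_b(\tau_t)-\beta_b(\tau_{t-1})$ for independent copies $\beta_b$ of $\beta$.

Fix $b,c$, and put $\tilde G_t=(\omega_b(\tau_t)-\omega_b(\tau_{t-1}))/\sqrt{\eta_t}$. The partial sums $T_t$ of $W_{t,b}\xi_t-\tilde G_t$ are $O(t^{1/p_0})$. Let $e_t$ be the discounted average of $W_{t,b}\xi_t-\tilde G_t$. Then
$$e_t-\eta_tT_t=(1-\eta_t)(e_{t-1}-\eta_{t-1}T_{t-1})+\big[(1-\eta_t)\eta_{t-1}-\eta_t\big]T_{t-1}.$$
The square bracket is $O(\eta_t^2)$. By (12),
$$e_t=O(\eta_tt^{1/p_0})=o(t^{-\rho}).\tag{19}$$

*The SGD run is an approximate solution.* In (14), $u_t$ is a nonnegative combination of vectors $a_j$ for which $\langle a_j,x_t\rangle$ equals $q(x_t)$ or $0$. In both cases $\langle a_j,x_t\rangle\ge0$. For every $j$, Lemma 8 gives $\langle a_j,x_t\rangle\le\|a_j\|D_t\le t^{-\rho}$ for large $t$. The input is
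$$f_t=g_t-cA(x_{t-1})=cW_{t,b}\xi_t+c\big(\nabla H(x_{t-1})-A(x_{t-1})\big)+M_t,$$
where now $M_t=cW_{t,b}(\nabla h(x_{t-1},\zeta_t)-\xi_t)-c\nabla H(x_{t-1})$.

The middle term is $\prec\eta_t$ by Assumption 2 and Lemma 8. The last term is a martingale difference with $\|M_t\|_p=O(\sqrt{\eta_t})$. Burkholder's inequality and (12) give
$$\|\mathcal D_tM\|_p^2\le C\sum_{s\le t}\eta_s^3\prod_{j=s+1}^t(1-\eta_j)^2=O(\eta_t^2).$$
Both terms therefore have discounted averages $\prec\eta_t$.

*The diffusion is an approximate solution.* Let $U=U_c[\omega_b]$ and $y_t'=\sqrt{\eta_t}\,U(\tau_t)\in K$. By (5),
$$U(\tau_t)-U(\tau_{t-1})=-c\int_{\tau_{t-1}}^{\tau_t}A(U)\,d\tau-c\sqrt{\eta_t}\,\tilde G_t-k_t.$$
Here $k_t$ is the reflection increment plus a vector orthogonal to $K$. Every normal cone $N_K(u)$ contains $K^\perp$. Hence $k_t$ is a nonnegative combination of those $a_j$ for which $\langle a_j,U(\tau)\rangle=0$ at some $\tau\in[\tau_{t-1},\tau_t]$. For these $j$, the increment bound of Lemma 7 gives $|\langle a_j,y_t'\rangle|\prec\eta_t$.

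So $y'$ is an approximate solution. Using the homogeneity of $A$, its input is
$$f_t'=c\tilde G_t+\frac c{\sqrt{\eta_t}}\int_{\tau_{t-1}}^{\tau_t}\big[A(U(\tau))-A(U(\tau_{t-1}))\big]d\tau+(\sqrt{\eta_{t-1}}-\sqrt{\eta_t})\Big[\frac{U(\tau_{t-1})}{\eta_t}-cA(U(\tau_{t-1}))\Big].$$
By Lemma 7, the second term is $\prec\eta_t$ and the third is $\prec t^{\alpha/2-1}$. Both are $\prec t^{-\theta}$.

Combining these estimates with (19) gives $\mathcal D_t(f-f')=o(t^{-\rho})$ almost surely, and Lemma 9 finishes the proof. That lemma is deterministic, so the coupling need not respect the filtration of the data. ∎

### A.6 Normality and Nondegeneracy of the Limit

**Lemma 10.** *The vector $\sqrt n(F_n[\omega_b]-\mathbb EF_n[\omega_b])_{b=0}^B$ converges in distribution, together with its covariance matrix, to a centered Gaussian vector with covariances*
$$\int_{\mathbb R}\operatorname{Cov}\big(\varphi[\omega_b](0),\varphi[\omega_{b'}](\tau)\big)\,d\tau.$$
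*The integrands decay exponentially in $|\tau|$.*

**Proof.** Let $Y$ be a centered linear combination of the processes $\varphi[\omega_b]$. Define $Y^R$ in the same way from $U_c^R$. Then $Y^R(\tau)$ depends only on Brownian increments in $[\tau-R,\tau]$, and $\|Y(\tau)-Y^R(\tau)\|_4\le Ce^{-lR}$.

For $\tau>0$, both $Y(\tau)$ and $Y^R(\tau)$ are within $Ce^{-l\tau}$ in $L^2$ of a function of the increments in $[0,\tau]$. Such a function is independent of the increments before time $0$. Hence the covariance functions of $Y$ and $Y^R$, and the integrands in the statement, are bounded by $Ce^{-l|\tau|}$. The covariance function of $Y-Y^R$ is bounded by $Ce^{-lR}e^{-l|\tau|}$. All are continuous, because the Brownian shift is continuous in $L^2$.

For any such covariance function $\Gamma$,
$$\frac1n\sum_{s,t\le n}\sqrt{\eta_s\eta_t}\,\Gamma(\tau_t-\tau_s)\to\int_{\mathbb R}\Gamma.\tag{20}$$
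To see this, note that $\eta_s/\eta_t\to1$ uniformly over $s<t$ with $\tau_t-\tau_s\le T$, and that $\sqrt{\eta_s\eta_t}\le\eta_s$ for all $s<t$. Thus $\sum_{s<t}\sqrt{\eta_s\eta_t}\,\Gamma(\tau_t-\tau_s)$ is asymptotically a Riemann sum on $[0,T]$, with a remainder of at most $Ce^{-lT}$. It converges to $\int_0^\infty\Gamma$. Averaging over $t$ proves (20), since the diagonal contributes $o(1)$.

Group the terms of $n^{-1/2}\sum_{t\le n}\sqrt{\eta_t}\,Y^R(\tau_t)$ into blocks $T_{n,k}$, according to whether $\tau_t\in[kR,(k+1)R)$. The blocks are centered and $1$-dependent. If block $k$ has $n_k$ terms, then $n_k\le R/\eta_n+1=o(n)$. The Minkowski and Cauchy–Schwarz inequalities give $\|T_{n,k}\|_4\le C_R\sqrt{n_k/n}$. Therefore
$$\sum_k\mathbb ET_{n,k}^2=O(1),\qquad\sum_k\mathbb ET_{n,k}^4\to0.$$
A centered $1$-dependent array with these properties and a convergent row-sum variance has asymptotically normal row sums (Orey, 1958).

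By (20), the sum built from $Y-Y^R$ has limiting variance $O(e^{-lR})$. Letting $R\to\infty$ gives asymptotic normality for $Y$. The Cramér–Wold device and polarization complete the proof. ∎

**Lemma 11.** *If $i$ is free, then $\sigma^2=\int_{\mathbb R}\operatorname{Cov}(\varphi[\beta](0),\varphi[\beta](\tau))\,d\tau>0$ for both online methods.*

**Proof.** The pair $\mathbf U=(U_1[\beta],U_4[\beta])$ is a stationary Markov process on $K\times K$. We have $\varphi[\beta]=f(\mathbf U)$ for a linear function $f$, and $f(u,u)=u_i$ for both methods. Let $\bar f=\mathbb Ef(\mathbf U(0))$ and
$$\psi(\mathbf u)=\int_0^\infty\big(\mathbb E_{\mathbf u}f(\mathbf U(\tau))-\bar f\big)\,d\tau.$$
By (13), $\psi$ is finite and Lipschitz. The process
$$M(T)=\psi(\mathbf U(T))-\psi(\mathbf U(0))+\int_0^T\big(f(\mathbf U)-\bar f\big)\,d\tau$$
is a martingale with stationary increments. It differs from the integral by $O_{L^2}(1)$. Hence $\mathbb EM(T)^2=\sigma^2T$ for integer $T$.

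Suppose $\sigma=0$. The state $\mathbf U(0)$ is independent of the future increments of $\beta$. So there is an initial state from which $M(T)=0$ for all positive integers $T$ and almost every driving path. Since $S$ is positive definite, the law of the path has full support. By continuity of the solution map, the identity holds for every continuous driving path.

Fix $u\in K$ and take the path $\omega(\tau)=-\tau A(u)$. The constant $u$ solves (5) for both values of $c$, so (13) gives $\mathbf U(T)\to(u,u)$. Dividing $M(T)=0$ by $T$ yields $u_i=\bar f$. This holds for every $u\in K$, including $u=0$. Thus $i$ is pinned, a contradiction. ∎

### A.7 Proof of Theorem 2

Let $\delta_n$ be the quadratic Wasserstein distance between the law of $\nabla h(0,\zeta)$ and its empirical law. Then $\delta_n\to0$ almost surely (Bickel and Freedman, 1981). Given the data, draw i.i.d. pairs $(\hat\zeta_t,\zeta_t')$ such that $\hat\zeta_t$ has the empirical distribution, $\zeta_t'\sim P$, and
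$$\mathbb E\big[\|\nabla h(0,\hat\zeta_t)-\nabla h(0,\zeta_t')\|^2\mid\text{data}\big]=\delta_n^2.$$
Let $\hat x_t$ and $x_t'$ be the runs of (2) on these two streams. The first is a COfB run. The second has the law of the original run and is independent of the data. By Lemma 8 and this independence,
$$\mathbb E\|\nabla H_n(x_t')-\nabla H(x_t')\|^2\le C/n.$$

Fix $\delta>0$. Let $\mathcal E_n$ be the event that $H_n$ is $(l/2)$-strongly convex, $\frac1n\sum_{t\le n}L(\zeta_t)^2\le2\mathbb EL(\zeta)^2$, and $\delta_n\le\delta$. Then $\mathbb P(\mathcal E_n)\to1$.

Put $z_t=\hat x_t-x_t'$. Given the data and the past, the difference of the two stochastic gradients at step $t$ has mean
$$\big[\nabla H_n(\hat x_{t-1})-\nabla H_n(x'_{t-1})\big]+\big[\nabla H_n(x'_{t-1})-\nabla H(x'_{t-1})\big].$$
On $\mathcal E_n$, its conditional second moment is at most $C(\|z_{t-1}\|^2+\|x'_{t-1}\|^2+\delta^2)$. Nonexpansiveness and Young's inequality show that $u_t=\mathbb E[\|z_t\|^2;\mathcal E_n]$ satisfies
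$$u_t\le\big(1-\tfrac l2\eta_t+C\eta_t^2\big)u_{t-1}+C\eta_t\big(n^{-1}+\eta_t^2+\delta^2\eta_t\big),\qquad u_0=0.$$

For $t\le n$ we have $n^{-1}+\eta_t^2\le C/t$. Applying (12) separately to the two resulting forcing terms gives $u_t\le C(t^{-1}+\delta^2\eta_t)$, with $C$ independent of $n$ and $\delta$. Therefore
$$\mathbb E\Big[\Big\|\frac1n\sum_{t\le n}z_t\Big\|;\mathcal E_n\Big]\le C\big(n^{-1/2}+\delta n^{-\alpha/2}\big).$$
Since $\delta$ is arbitrary, the two averages differ by $o_P(n^{-\alpha/2})$.

By Theorem 5, the $i$-th coordinates of both $\bar x_n$ and the average of $x_t'$ equal $\mu_n+O_P(n^{-1/2})$, with $\mu_n$ as for COnB. Hence COfB has $s_i=o_P(|\mu_n|)$, while $|(\bar x_n)_i-x_i^*|/|\mu_n|\to1$ in probability. Its coverage tends to zero. ∎
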